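\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\Rt}{\widetilde{\mathcal R}}
\newcommand{\At}{\widetilde A}
\newcommand{\Bt}{\widetilde B}
\newcommand{\Tt}{\widetilde T}

\title{A short proof of the conditional convergence of\\ nested RAS--PML for the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Xie, Yu, Gong, Graham and
Zhang (\texttt{arXiv:2611.01075}) for the nested restricted additive Schwarz
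method with perfectly matched layers (RAS--PML). The theorem assumes that
the iteration with exact child solves contracts in a fixed number of steps,
uniformly over a hierarchy of subdomains. It also requires bounds on the
coefficients, the local inf--sup constants and the partition of unity. It
concludes that the nested iteration contracts when the number of inner
iterations at each level is logarithmic in the local wavenumber. Our proof
consists of one elementary lemma on nodal values and one induction, whose
step multiplies out a power of the error operator. It uses no
interpolation-error, finite-overlap or preconditioner-perturbation estimate.
The same argument removes the mesh condition $kh\lesssim1$ used in the
original proof and lowers the threshold for the coefficient of the logarithm
by more than a factor of two.
\end{abstract}

\section{Introduction}

A Schwarz method on a fixed decomposition reduces a Helmholtz problem to
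local problems whose size still grows with the wavenumber $k$. For
restricted additive Schwarz with perfectly matched layers (RAS--PML),
Galkowski et al.~\cite{GGGLS} show that, for nontrapping problems and before
discretization, a fixed number of iterations reduces the error faster than
any power of $k$. This suggests solving the local problems by the same
method, and continuing recursively until they are small.

Xie et al.~\cite{XYGGZ} introduced this nested method and proved a
conditional convergence theorem for it. The iteration with exact local
solves is assumed to contract only over a block of $\N$ steps, while the
available bound for a single step grows like $k$. The errors of the inner
solves may therefore be amplified, and they must be controlled through
$\mathcal O(\log k)$ levels. Our aim is to obtain this control directly from
the definition of the method.

\subsection{Related Work}

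The only earlier proof of the theorem that we know is
in~\cite[Section~3.4]{XYGGZ}. It passes through seven auxiliary results.
Product and interpolation-error estimates from~\cite{GGS,GSZ} and
finite-overlap inequalities from~\cite{GSV,GSZ} first give a bound on the
exact preconditioned operator. The proof then estimates the difference
between the exact and nested preconditioners, transfers this estimate to
powers by telescoping, and concludes by downward induction and a separate
argument at the root.

We keep the downward induction of~\cite{XYGGZ}. Induction over levels is
also the classical route from two-grid to multigrid convergence; see Bank
and Dupont~\cite{BD} and Hackbusch~\cite{H}. Nichols~\cite{Ni} and Frommer
and Szyld~\cite{FS} showed that a convergent splitting remains convergent
when its solves are replaced by sufficiently many convergent inner
iterations. Lanzkron, Rose and Szyld~\cite{LRS} studied recursively nested
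splittings.

The stability of the nodal interpolant of a cut-off finite element function
is a standard fact of Schwarz theory~\cite[Chapter~3]{TW}. Our proof of it
combines two familiar observations: finite element norms can be expressed
through nodal values, and Lipschitz norms are submultiplicative~\cite{Sh}.

\subsection{The contributions of the present paper}

We prove~\cite[Theorem~3.4]{XYGGZ} in full, under its contraction and
stability hypotheses, without using any lemma of that paper or of its
references. The contributions are as follows.
\begin{enumerate}
\item \textbf{One expansion in place of the perturbation analysis.}
In two dimensions the nested error operator is a sum of nine terms. In its
$\N$th power, the products containing no inner error add up to the exact
iteration, and every other product is small. No preliminary estimate of
either preconditioner, or of their difference, is needed.
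\item \textbf{A nodal norm in place of interpolation theory.}
On each element, the $H^1_k$ norm of a finite element function is equivalent
to a scaled Lipschitz norm of its nodal values. Interpolation does not
change nodal values, so no interpolation error arises.
\item \textbf{Weaker hypotheses.}
The proof does not need $kh\lesssim1$. With $\rho$ the assumed contraction
factor, the coefficient $q_1$ of the logarithm in the inner iteration counts
need only satisfy $q_1\log(1/\rho)>\N$. A matrix example shows that the norm
bounds we use cannot give a smaller threshold.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:ras} fixes the notation. Section~\ref{sec:nested} defines
the nested method, states the results and proves them; the whole convergence
proof is in Subsection~\ref{ssec:conv}. Section~\ref{sec:example} gives the
matrix example, and Section~\ref{sec:conclusion} compares the two proofs.

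\section{Problem formulation and the RAS--PML method}
\label{sec:ras}

\subsection{The Helmholtz problem}

Let $d\in\{2,3\}$. Truncating $k^{-2}\Delta u+c^{-2}u=-f$ by a Cartesian PML
gives a variational problem in $H^1_0(\Omega)$, where
$\Omega\subset\mathbb R^d$ is a box. The global problem and the local
problems have the same structure. On a box $\Omega_J\subset\Omega$, with
$\Omega_0:=\Omega$, the sesquilinear form is
\[
  a_J(u,v):=\int_{\Omega_J}\Big(k^{-2}(D_J\nabla u)\cdot\nabla\overline v
  -k^{-2}(\beta_J\cdot\nabla u)\overline v-c^{-2}u\overline v\Big)\,\mathrm dx .
\]
Here $D_J=\operatorname{diag}(\gamma_{i,J}^{-2})$ and
$\beta_J=(\gamma_{i,J}'\gamma_{i,J}^{-3})_{i=1}^d$, where
$\gamma_{i,J}(x_i)$ is the complex stretching factor of the PML of
$\Omega_J$ in direction $i$. Only the size of these coefficients will
matter. We work with the norms
\[
  \|v\|_{H^1_k(G)}^2:=\|v\|_{L^2(G)}^2+k^{-2}\|\nabla v\|_{L^2(G)}^2 .
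\]

\subsection{The RAS--PML method}

\paragraph{Discrete problems.}
Let $\mathcal T_h$ be a conforming, shape-regular mesh of affine simplices
or boxes that resolves every $\Omega_J$, for example a uniform mesh as
in~\cite{XYGGZ}. Let $V_J\subset H^1_0(\Omega_J)$ be the Lagrange space of
fixed degree on this mesh, and let $\Pi_h$ denote nodal interpolation. We
give $V_J$ the $H^1_k(\Omega_J)$ norm and its antidual $V_J'$ the dual norm.
All operator norms are induced by these.

The form $a_J$ defines $A_J:V_J\to V_J'$, which is assumed invertible, as
in~\cite{XYGGZ}. Its discrete inf--sup constant is
\begin{equation}\label{eq:infsup}
  \mu_J:=\inf_{0\ne u\in V_J}\sup_{0\ne v\in V_J}
  \frac{|a_J(u,v)|}{\|u\|\,\|v\|}=\|A_J^{-1}\|^{-1}.
\end{equation}

\paragraph{RAS--PML preconditioner.}
Let $\Omega_J$ be covered by overlapping boxes $\Omega_j\subset\Omega_J$,
$j\in\mathcal C(J)$, called its children. Let $\{\chi_j\}$ be a subordinate
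partition of unity with $0\le\chi_j\le1$. Extension by zero
$\R_j^\top:V_j\to V_J$ is an isometry, so its dual $\R_j:V_J'\to V_j'$
satisfies $\|\R_j\|\le1$. The weighted extension, the preconditioner and the
error operator are
\begin{equation}\label{eq:exact}
  \Rt_j^\top v:=\R_j^\top\Pi_h(\chi_jv),\qquad
  B_J:=\sum_{j\in\mathcal C(J)}\Rt_j^\top A_j^{-1}\R_j,\qquad
  T_J:=I-B_JA_J .
\end{equation}

\section{Nested RAS--PML method and its analysis}
\label{sec:nested}

\subsection{Nested RAS--PML method}

The subdomains form a tree of depth $L\ge1$ whose root $\Omega_0$ has level
$0$. Each subdomain of level $\ell<L$ has $2^d$ children of level $\ell+1$,
and the subdomains of level $L$ are called terminal. The solvers are defined
from the terminal level towards the root. For terminal $j$, put
$\At_j^{-1}:=A_j^{-1}$. For non-terminal $J$, put
\begin{equation}\label{eq:nested}
  \Bt_J:=\sum_{j\in\mathcal C(J)}\Rt_j^\top\At_j^{-1}\R_j,\qquad
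  \Tt_J:=I-\Bt_JA_J .
\end{equation}
For $j$ of level $1\le\ell<L$, let $\At_j^{-1}g$ be the result of $\N_\ell$
steps $u\mapsto u+\Bt_j(g-A_ju)$, started from $u=0$. Each step multiplies
the error $A_j^{-1}g-u$ by $\Tt_j$, so
\begin{equation}\label{eq:inner}
  \At_j^{-1}=(I-E_j)A_j^{-1},\qquad E_j:=\Tt_j^{\,\N_\ell}.
\end{equation}
The nested iteration for $A_0u=F$ is $u^{n+1}=u^n+\Bt_0(F-A_0u^n)$, and its
error operator is $\Tt_0$. For $d=2$ this is~\cite[Algorithm~1]{XYGGZ},
where $\Tt_0$ is written $I-\Bt_hA_h$.

\subsection{Main results}

The analysis in~\cite{XYGGZ} has two results. The first is an identity,
which we record for completeness and for which we claim no new argument. The
second is the convergence theorem.

\subsubsection{Algebraic equivalence}

\begin{theorem}[One inner iteration; {\cite[Theorem~3.1]{XYGGZ}}]
\label{thm:equiv}
If $\N_\ell=1$ for $1\le\ell<L$, then
\[
  \Bt_0=\sum_{(j_1,\dots,j_L)}
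  \big(\Rt_{j_1}^\top\cdots\Rt_{j_L}^\top\big)\,A_{j_L}^{-1}\,
  \big(\R_{j_L}\cdots\R_{j_1}\big),
\]
where the sum is over the branches of the tree. Hence, from a common initial
guess, the nested method has the same iterates as one-level RAS--PML with
the terminal local problems and these composite transfer operators.
\end{theorem}

\subsubsection{Convergence with sufficiently accurate recursive local solves}

The constants in the next two assumptions are independent of $k$, $h$, $L$
and the subdomain.

\begin{assumption}[Contraction with exact child solves]\label{ass:contr}
There are an integer $\N\ge1$ and $\rho\in(0,1)$ such that
$\|T_J^{\N}\|\le\rho$ for every non-terminal $J$.
\end{assumption}

\begin{assumption}[Stability]\label{ass:stab}\leavevmode
\begin{enumerate}
\item[(a)] For every non-terminal $J$,
$\|D_J\|_{L^\infty}+k^{-1}\|\beta_J\|_{L^\infty}+\|c^{-2}\|_{L^\infty}\le C_a$
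on $\Omega_J$.
\item[(b)] For every $j$ of level $1\le\ell<L$, $\mu_j^{-1}\le C_\mu k/2^\ell$.
\item[(c)] Every $\chi_j$ has Lipschitz constant at most $C_\chi k$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence of the nested iteration]\label{thm:conv}
Let Assumptions~\ref{ass:contr} and~\ref{ass:stab} hold, and fix $q_1$ with
$q_1\log(1/\rho)>\N$. There is $q_*>0$, independent of $k$, $h$ and $L$,
such that for every $q_0\ge q_*$ the inner iteration counts
\begin{equation}\label{eq:counts}
  \N_\ell=\N\left\lceil q_0+q_1\log\Big(1+\frac{k}{2^\ell}\Big)\right\rceil,
  \qquad 1\le\ell<L,
\end{equation}
give
\[
  \big\|(I-\Bt_JA_J)^{\N}\big\|\le\frac{1+\rho}{2}<1
\]
for every non-terminal $J$, and in particular for the global problem $J=0$.
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:conv} contains~\cite[Theorem~3.4]{XYGGZ}.
Assumptions~\ref{ass:contr} and~\ref{ass:stab}(a),(b) are listed in that
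theorem. Condition~(c) follows from the standing conditions
$\|\nabla\chi_j\|_{L^\infty}\lesssim\delta_j^{-1}$ and $k\delta_j\gtrsim1$
under which it is proved, where $\delta_j$ is the overlap width; see
\cite[Section~3.4.2 and Assumption~3.7]{XYGGZ}. We use neither the further
condition $kh\lesssim1$ nor the particular depth $L=\mathcal O(\log k)$
chosen there. Finally, \cite{XYGGZ} requires $q_1\log(2/(1+\rho))>\N$. This
implies our condition, because $(1+\rho)^2>4\rho$ gives
$\log(1/\rho)>2\log(2/(1+\rho))$.
\end{remark}

\subsection{Proof of algebraic equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
One step from zero gives $\At_j^{-1}=\Bt_j$ at the levels $1\le\ell<L$.
Substitute this into~\eqref{eq:nested} $L-1$ times.
\end{proof}

\subsection{Proof of convergence}
\label{ssec:conv}

We first bound a single weighted extension, and then expand the power of the
error operator.

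\begin{lemma}[Weighted extension]\label{lem:ext}
Under Assumption~\ref{ass:stab}(c), $\|\Rt_j^\top\|\le C_{\rm fe}(1+C_\chi)$,
where $C_{\rm fe}$ depends only on the reference finite element and the
shape regularity of the mesh.
\end{lemma}

\begin{proof}
For an element $\tau\subset\overline{\Omega_j}$ of diameter $h_\tau$, set
\[
  [w]_\tau:=\max_x|w(x)|+\frac1{kh_\tau}\max_{x,y}|w(x)-w(y)|,
\]
where $x,y$ run over the nodes of $\tau$. For shape functions $w$ on the
reference element, the two maxima are equivalent to $\|w\|_{L^2}$ and
$\|\nabla w\|_{L^2}$, respectively, since seminorms with the same kernel on
a finite-dimensional space are equivalent. Scaling each term separately
gives $\|w\|_{H^1_k(\tau)}\simeq|\tau|^{1/2}[w]_\tau$ for $w\in V_j$, with
constants depending only on the reference element and the shape regularity.

Interpolation preserves nodal values, and
\[
  (\chi_jv)(x)-(\chi_jv)(y)
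  =\chi_j(x)\big(v(x)-v(y)\big)+\big(\chi_j(x)-\chi_j(y)\big)v(y).
\]
Therefore, for $v\in V_j$,
\[
  [\Pi_h(\chi_jv)]_\tau=[\chi_jv]_\tau\le[\chi_j]_\tau[v]_\tau
  \le(1+C_\chi)[v]_\tau .
\]
Square, multiply by $|\tau|$, and sum over the elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $m:=2^{d+1}+1$ and
\[
  C_0:=\max\{1,\,C_{\rm fe}(1+C_\chi)C_\mu C_a\},\qquad
  \theta:=\min\Big\{\frac{1+\rho}2,\,e^{-\N/q_1}\Big\}.
\]
The condition on $q_1$ gives $\rho<\theta<1$, so we can define $q_*>0$ by
\begin{equation}\label{eq:q0}
  \theta^{q_*}(mC_0)^{\N}=\theta-\rho .
\end{equation}
We show that $\|\Tt_J^{\N}\|\le\theta$ by downward induction on the level of
$J$. At level $L-1$ we have $\Tt_J=T_J$, and Assumption~\ref{ass:contr}
applies.

Now let $J$ have level $\ell-1$, where $1\le\ell<L$, and suppose that the
bound holds for its children $j$. Write $t:=1+k/2^\ell$. By
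\eqref{eq:inner}, \eqref{eq:counts} and the choice of $\theta$,
\[
  \|E_j\|\le\theta^{\N_\ell/\N}\le\theta^{q_0+q_1\log t}
  \le\theta^{q_0}t^{-\N}=:\varepsilon\le1 .
\]
By \eqref{eq:nested} and~\eqref{eq:inner}, $\Tt_J$ is a sum of $m$ terms:
\begin{equation}\label{eq:terms}
  \Tt_J=\underbrace{I-\sum_{j\in\mathcal C(J)}\Rt_j^\top A_j^{-1}\R_jA_J}_{=\,T_J}
  +\sum_{j\in\mathcal C(J)}\Rt_j^\top E_jA_j^{-1}\R_jA_J .
\end{equation}
Here $\|A_J\|\le C_a$ by Assumption~\ref{ass:stab}(a) and the
Cauchy--Schwarz inequality, $\|\R_j\|\le1$, and $\|A_j^{-1}\|\le C_\mu t$
by~\eqref{eq:infsup} and Assumption~\ref{ass:stab}(b). With
Lemma~\ref{lem:ext}, every term therefore has norm at most $C_0t$, and every
term containing an $E_j$ has norm at most $\varepsilon C_0t$.

Multiply out the $\N$th power of~\eqref{eq:terms} into $m^{\N}$ ordered
products. Those containing no $E_j$ add up to $T_J^{\N}$. Each of the others
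has norm at most $\varepsilon(C_0t)^{\N}=\theta^{q_0}C_0^{\N}$. Hence, by
Assumption~\ref{ass:contr} and~\eqref{eq:q0},
\[
  \|\Tt_J^{\N}\|\le\rho+\theta^{q_0}(mC_0)^{\N}\le\theta .
\]
The induction thus reaches the root, and $\theta\le(1+\rho)/2$.
\end{proof}

\section{A matrix example}
\label{sec:example}

This section is not needed for the proof. It shows that estimating the
products one at a time loses nothing in the threshold for $q_1$, as long as
only Assumption~\ref{ass:contr} and the norms of the factors
in~\eqref{eq:terms} are known. The example is algebraic and does not come
from a Helmholtz problem.

Take $d=2$, $L=2$ and $k\ge4$, and let every space be Euclidean
$\mathbb C^{\N}$. Set $\R_j=I$, $A_0=I$, and $A_j=(2^\ell/k)I$ at the levels
$\ell=1,2$. Let $S$ be the shift with $Se_i=e_{i+1}$ for $i<\N$ and
$Se_{\N}=0$, and let $P=e_1e_{\N}^\top$. As the weighted extensions of the
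four children of the root, take $P$, $-P$, $-S$ and $(2/k)I$. At level $2$,
take $\frac12(1-\rho^{1/\N})I$ below the first child and $\frac12I$ below
the others. All the operators $A_J$, $\R_j$ and $\Rt_j^\top$ then have norm
at most one, and $\|A_j^{-1}\|=k/2^\ell$.

By~\eqref{eq:exact}, $T_0=(k/2)S$, while $T_j=\rho^{1/\N}I$ for the first
child and $T_j=0$ for the other three. Since $S^{\N}=0$,
Assumption~\ref{ass:contr} holds. With $\eta:=\rho^{\N_1/\N}$,
\eqref{eq:terms} and~\eqref{eq:counts} give
\[
  \Tt_0=\frac k2(S+\eta P),\qquad
  \Tt_0^{\N}=\eta\Big(\frac k2\Big)^{\N}I,\qquad
  \eta\ge\rho^{q_0+1}\Big(1+\frac k2\Big)^{-q_1\log(1/\rho)} .
\]
If $0<q_1\log(1/\rho)<\N$, then for every fixed $q_0>0$ the spectral radius
of $\Tt_0$ exceeds one once $k$ is large enough.

\section{Conclusion}
\label{sec:conclusion}

We have derived the convergence theorem for nested RAS--PML from a bound on
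a single weighted extension and an expansion of the $\N$th power of the
error operator. Table~\ref{tab:compare} shows what replaces each auxiliary
result of the original proof. As in~\cite{XYGGZ}, the theorem is
conditional: uniform discrete contraction and the local inf--sup bounds are
hypotheses, and we have not verified them for the Cartesian PML hierarchy.

\begin{table}[ht]
\centering\small
\caption{The auxiliary results of~\cite{XYGGZ} and their replacements.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.54\textwidth}p{0.40\textwidth}@{}}
\toprule
Proof in~\cite{XYGGZ} & Present proof\\
\midrule
Quoted product and interpolation-error estimates (Lemma~3.8), applied with
$kh\lesssim1$
& The inequality $[\chi v]_\tau\le[\chi]_\tau[v]_\tau$\\ \addlinespace
Finite-overlap bounds for the assembly and the local projections
(Lemmas~3.9 and~3.10)
& A product of four operator norms\\ \addlinespace
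Bounds on $I-BA$, on $(B-\Bt)A$ and on a difference of powers
(Theorem~3.11, Lemmas~3.12 and~3.13)
& Multiplying out the power of~\eqref{eq:terms}\\ \addlinespace
Induction on the local errors (Lemma~3.14), followed by an argument at the
root
& One induction that includes the root\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
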